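\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Wasserstein Distance Matrices of Images\\ Have No Finite Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wassmap embeds a collection of images by applying multidimensional scaling to the matrix of their squared Wasserstein distances. Euclidean distance matrices are recognized by a single eigenvalue test. We prove that Wasserstein distance matrices admit no finite test. For a fixed $N$, it is undecidable whether an $N\times N$ integer matrix is a limit of squared $W_2$ distance matrices of planar images, and the set of all such limits is not semialgebraic, nor definable in any o-minimal structure. The same conclusions hold for isometric embeddability into Alexandrov spaces of nonnegative curvature and, with algebraic entries as input, of nonpositive curvature. Thus Gromov's problem of describing the $N$-point subsets of these spaces, solved for $N\le5$, has no solution by finitely many inequalities or by an algorithm when $N$ is large. When the ambient dimension is unrestricted, we characterize the limits of Wasserstein distance matrices by an infinite sequence of semidefinite programs, and deduce that the least distortion of a finite metric space in Wasserstein space can be computed to any accuracy.
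\end{abstract}

\section{Introduction}

Many methods of dimensionality reduction see their data only through a matrix of pairwise distances. For Euclidean data, the possible matrices have been known since the work of Young and Householder \cite{YH} and Schoenberg \cite{Sch}. A symmetric matrix $D$ with zero diagonal has the form $D_{ij}=|z_i-z_j|^2$ if and only if $-\frac12HDH$ is positive semidefinite, where $H$ is the centering matrix. This theorem underlies multidimensional scaling (MDS) and Isomap.

Hamm, Henscheid, and Kang \cite{HHK} proposed to regard images as probability measures and to run these algorithms on Wasserstein distances. They proved that the resulting method, Wassmap, is exact on translations and dilations of a fixed image, because the distance matrices of those families are Euclidean. We study the question that remains for general data: \emph{which matrices arise as Wasserstein distance matrices?}

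\subsection{Challenges in describing distance matrices}

For measures on the line the answer is simple. Quantile functions identify the quadratic Wasserstein space with a convex cone in $L_2(0,1)$, and one obtains exactly the Euclidean distance matrices. In two or more dimensions, Wasserstein space is nonnegatively curved in the sense of Alexandrov and is no longer flat. Its distance matrices satisfy many inequalities, and one may hope that finitely many families of them give a complete description.

This hope belongs to an older problem. Gromov asked for an intrinsic description of the subsets of spaces of nonnegative or nonpositive curvature \cite[\S1.19$_+$]{Gro1}, \cite[\S15(b)]{Gro2}; see also \cite{AKP1} and \cite[\S1.4]{ANN}. We show that, for isometric embeddings, neither problem has an answer of finite form.

\subsection{Distance matrices in Wasserstein and Alexandrov spaces}

Let $\mathbb{W}_2(\R^m)$ be the space of probability measures on $\R^m$ with finite second moment, with the metric
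\[
W_2(\mu,\nu)^2=\min_\gamma\int|x-y|^2\,d\gamma(x,y),
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. As in MDS, the \emph{distance matrix} of points $y_1,\dots,y_N$, not necessarily distinct, has the squared distances $d(y_i,y_j)^2$ as its entries.

Let $\cW_N^m$ be the closure of the set of distance matrices of $N$ points in $\mathbb{W}_2(\R^m)$, and let $\cW_N$ be the closure of $\bigcup_m\cW_N^m$. A finite metric space has its matrix in $\cW_N^m$ exactly when it embeds in $\mathbb{W}_2(\R^m)$ with distortion $1+\eps$ for every $\eps>0$. Allowing only pixel images, on arbitrarily fine grids, gives the same closure. Let $\cA_N^+$ and $\cA_N^-$ be the sets of distance matrices of $N$ points in spaces of nonnegative and nonpositive curvature, respectively. Then
\[
\cW_N^1\subset\cW_N^2\subset\cW_N^3\subset\dots\subset\cW_N\subset\cA_N^+ .
\]

Call a set of matrices \emph{tame} if it is definable in some o-minimal expansion of the real field \cite{DM}. This includes every set described by finitely many inequalities built from polynomials, exponentials, logarithms, and inverse trigonometric functions, with any quantifiers over finitely many auxiliary real variables. In particular, it includes conditions on comparison angles and feasibility of a semidefinite program.

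\subsection{Main results}

There is an absolute constant $N_0$ for which the first two statements below hold whenever $N\ge N_0$. Precise versions appear in the sections indicated.
\begin{itemize}
\item No set between $\cW_N^2$ and $\cA_N^+$ is tame, and membership of an integer matrix in any such set is undecidable (Theorem \ref{THM:Main}). This covers planar images, measures in every higher dimension, and isometric embeddings into spaces of nonnegative curvature.
\item The set $\cA_N^-$ is not tame, and membership of a matrix with real algebraic entries is undecidable (Theorem \ref{THM:CAT}).
\item For every $N\ge 3$, a matrix lies in $\cW_N$ if and only if it passes each of an explicit sequence of Young--Householder tests (Theorem \ref{THM:Hierarchy}).
\end{itemize}

The negative results are built from flat families of images, the kind on which Wassmap is exact. We join finitely many such families in loops, so that the atoms of an image are permuted on going around a loop. Curvature turns the distance to one further image into a convex function $h$ on each family. Finitely many prescribed distances then force inequalities $h(T_ax)\le c\,h(x)$ for all $x$, where the $T_a$ are given linear maps. These inequalities detect the behavior of arbitrarily long products of the $T_a$.

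Section \ref{SEC:Basics} collects background. Section \ref{SEC:Main} treats images and nonnegative curvature, and Section \ref{SEC:CAT} treats nonpositive curvature. Section \ref{SEC:Comp} contains the positive results.

\subsection{Prior art}

The closest earlier results are the descriptions of five-point subsets by Toyoda \cite{Toy} in nonpositive curvature and by Lebedeva and Petrunin \cite{LP} in nonnegative curvature. Both are semialgebraic. To our knowledge, it was not known for any $N$ that one of the sets above fails to be semialgebraic.

Zolotov \cite{Zol} proved that Wasserstein spaces over Euclidean spaces, Euclidean quotients by finite groups, and compact flat manifolds have the same finite subsets up to distortion $1+\eps$, and asked for a synthetic description of them. Theorem \ref{THM:Hierarchy} gives one. It is an equivariant form of the tree comparisons of Lebedeva, Petrunin, and Zolotov \cite{LPZ}. Andoni, Naor, and Neiman \cite{ANN} showed that the square root of every finite metric embeds almost isometrically in $\mathbb{W}_2(\R^3)$. For embeddings out of Wasserstein space, see also \cite{LM}.

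Several ingredients are borrowed. The encoding of Post's problem by matrices goes back to Paterson \cite{Pat}, and its threshold form is familiar from probabilistic automata \cite{BC}. Monniaux \cite{Mon} studied undecidability of convex invariants of programs. Lemma \ref{LEM:Flat} is a version of known rigidity theorems \cite{BH,Yok}. Section \ref{SEC:Comp} follows the pattern of the hierarchy in \cite{NPA}; it uses finite approximation of free group actions, as in \cite{LuS}, and homology covers modulo $2$, as in \cite{AGSp}. Undecidability of a similar kind is known for quantum correlations \cite{FMS} and for entropy vectors \cite{KY}.

\section{Basics of Wasserstein Distances and Curvature}\label{SEC:Basics}

If $\mu$ and $\nu$ are uniform on two lists of $n$ points, then by Birkhoff's theorem $nW_2(\mu,\nu)^2$ is the cost of an optimal assignment between the lists. Such measures are dense, and dilations rescale all distances. Hence $\cW_N^m$ is the closure of the set of matrices of optimal assignment costs among $N$ lists of equal length. Two such matrices are added by translating one family of lists far away and concatenating. Thus $\cW_N^m$ is a closed convex cone.

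A complete geodesic space $Y$ has \emph{nonnegative curvature} if $t\mapsto d(y,\gamma(t))^2-t^2$ is concave for every $y\in Y$ and every unit speed minimizing geodesic $\gamma$. It has \emph{nonpositive curvature}, or is CAT(0), if these functions are convex. No bound on the dimension is assumed. We use the following known facts.

\begin{theorem}\label{THM:Known}
\begin{enumerate}
\item[(i)] The space $\mathbb{W}_2(\R^m)$ has nonnegative curvature \cite{AGS}. Ultralimits preserve nonnegative curvature \cite{AKP2}, so $\cA_N^+$ is closed and contains $\cW_N$.
\item[(ii)] If $Y$ has nonnegative curvature, $y,y_1,\dots,y_n\in Y$, and $\lambda$ is a probability vector, then \cite{LS,Stu}
\begin{equation}\label{EQN:LSS}
\sum_{i,j}\lambda_i\lambda_jd(y_i,y_j)^2\le2\sum_i\lambda_id(y,y_i)^2 .
\end{equation}
\item[(iii)] In a CAT(0) space geodesics are unique. If the distances from one vertex of a triangle to the points of the opposite side agree with those in the Euclidean comparison triangle, then the two triangles have isometric convex hulls \cite[II.2.9--2.10]{BH}. Gluing two CAT(0) spaces along isometric closed convex subsets gives a CAT(0) space that contains both isometrically \cite[II.11.1]{BH}.
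\end{enumerate}
\end{theorem}

Let $\Delta$ be a simplex with ordered vertices $v_0,\dots,v_n$. Its \emph{frame} consists of the vertices and the points $b_i=(v_0+\dots+v_i)/(i+1)$. Let $\Lambda$ be an affine map, not necessarily injective, from $\Delta$ to a Hilbert space. A map $\iota$ from a subset of $\Delta$ to $Y$ is \emph{flat}, with model $\Lambda$, if $d(\iota x,\iota x')=|\Lambda x-\Lambda x'|$ throughout its domain.

\begin{lemma}\label{LEM:Flat}
Let $Y$ have nonnegative (respectively, nonpositive) curvature.
\begin{enumerate}
\item[(a)] Let $\iota:\Delta\to Y$ be flat with model $\Lambda$. For $y\in Y$ and a vector $\bar y$, the function $d(y,\iota x)^2-|\bar y-\Lambda x|^2$ is concave (respectively, convex) on $\Delta$. If it vanishes at the vertices and the barycenter, it vanishes identically.
\item[(b)] Two flat maps on $\Delta$ that agree at the vertices and the barycenter are equal.
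\item[(c)] A flat map on a finite set containing the frame extends to a flat map on $\Delta$ with the same model.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $\iota$ sends segments to geodesics, so the first claim is the definition of curvature. A concave function that vanishes at the vertices is nonnegative, and if it also has an interior zero then it is zero. The convex case is symmetric.

(b) The two maps have the same distances between vertices, so they have a common model $\Lambda$. Apply (a) to the first map, with $y$ the value of the second at a point $x$ and $\bar y=\Lambda x$.

(c) Suppose first that the curvature is nonnegative. We may regard $\iota$ as an isometric embedding of a subset of the polytope $Q=\Lambda\Delta$ that contains its vertices and a relative interior point. Take a maximal isometric extension to a set $S\subset Q$. It is closed because $Y$ is complete. Let $b\in S$ be relatively interior to $Q$, let $c\in S$ and $x\in[b,c]$, and let $y$ be the point corresponding to $x$ on a geodesic from $\iota b$ to $\iota c$. Concavity gives $d(y,\iota x')\ge|x-x'|$ for every $x'\in S$.

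Fix $x'\in S$ and write $b=\sum\lambda_ix_i$ as a convex combination of $x$, $x'$, and the vertices of $Q$, with positive weights on $x$ and $x'$. Let $y_i$ be the corresponding points of $Y$. By \eqref{EQN:LSS} with center $\iota b$,
\[
\sum_{i,j}\lambda_i\lambda_jd(y_i,y_j)^2\le2\sum_i\lambda_i|b-x_i|^2=\sum_{i,j}\lambda_i\lambda_j|x_i-x_j|^2 .
\]
Every term on the left is at least the corresponding term on the right. Hence $d(y,\iota x')=|x-x'|$, and $x\in S$ by maximality. The points of $S$ in the relative interior of $Q$ therefore form a convex set whose closure contains every vertex. So $S=Q$.

In nonpositive curvature, suppose inductively that we have a flat map on the face spanned by $v_0,\dots,v_i$ with the prescribed values on its frame. By (a), the distances from $\iota v_{i+1}$ to this face are those of the model. Extend the map along geodesics from $\iota v_{i+1}$. The extension is flat by Theorem \ref{THM:Known}(iii), since any two points of the new face lie in a triangle with apex $v_{i+1}$ and base in the old face. It has the prescribed value at $b_{i+1}\in[b_i,v_{i+1}]$ because geodesics are unique. Once the map is defined on $\Delta$, part (a) shows that it takes all the other prescribed values.
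\end{proof}

\section{Planar Images: Construction and Theory}\label{SEC:Main}

This section proves our main theorem.

\begin{theorem}\label{THM:Main}
There is an $N_0$ with the following property. If $N\ge N_0$ and $\cW_N^2\subset\cC\subset\cA_N^+$, then $\cC$ is not tame, and the set of integer matrices in $\cC$ is not recursively enumerable. In particular, no algorithm decides whether an integer matrix belongs to $\cC$.
\end{theorem}

We attach to a problem about matrix products a finite system of conditions on a distance matrix. In one case the system has no solution in $\cA_N^+$, and in the other it has an integer solution in $\cW_N^2$.

\subsection{Matrix products}

Let $A=\{1,\dots,10\}$, and let $A^*$ be the set of finite words over $A$, including the empty word. Let $P\subset\R^7$ be the simplex with ordered vertices $e_1,\dots,e_7,-(e_1+\dots+e_7)$. Its barycenter is $0$, and it lies between the balls of radii $1/8$ and $3$ about $0$.

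A \emph{datum} consists of a point $x_0\in P$ and real $7\times7$ matrices $M_a$, $a\in A$, of operator norm at most $10^{-4}$. For $w=a_1\cdots a_n$ put $M_w=M_{a_n}\cdots M_{a_1}$, so that $M_{aw}=M_wM_a$. The datum is \emph{safe} if $(M_wx_0)_1\le0$ for every $w\in A^*$. It is \emph{reaching} if some $M_wx_0$ is a positive multiple of $e_1$.

An instance of Post's correspondence problem with five pairs consists of words $\alpha_a,\beta_a$ over $\{1,2\}$ for $1\le a\le5$. It is solvable if $\alpha_{a_1}\cdots\alpha_{a_n}=\beta_{a_1}\cdots\beta_{a_n}$ for some nonempty sequence of indices. Neary \cite{Nea} proved that solvability is undecidable. Since the solvable instances are recursively enumerable, the unsolvable ones are not.

\begin{lemma}\label{LEM:Post}
\begin{enumerate}
\item[(a)] From an instance of Post's problem one can compute a rational datum, with entrywise nonnegative matrices, that is reaching if the instance is solvable and safe otherwise.
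\item[(b)] There is a datum depending semialgebraically on $\lambda\ge1$ that is safe for $\lambda\in\{\frac32,\frac52,\dots\}$ and reaching for all other $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Using the monomial basis, identify $\R^7$ with the space of pairs $(c,\phi)$, where $c\in\R$ and $\phi(t_1,t_2)$ is a polynomial of degree at most $2$. Given affine maps $S_1,\dots,S_5$ of $\R^2$ and such a polynomial $\phi_0$, put
\[
x_0=(0,\phi_0),\qquad M_a(c,\phi)=(0,\phi\circ S_a),\qquad M_{5+a}(c,\phi)=(\phi(S_a0),0).
\]
The first coordinate of $M_wx_0$ vanishes unless $w=a_1\cdots a_{n-1}(5+a_n)$ with all $a_i\le5$. For such a word, $M_wx_0=\phi_0(S_{a_1}\cdots S_{a_n}0)\,e_1$. Positive rescalings of $x_0$ and the $M_a$ give the required bounds and change no signs.

For (a), let $[\alpha]$ be the number with base $3$ digits $\alpha$. It determines $\alpha$, since no digit is zero. Take
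\[
S_a(t_1,t_2)=\bigl(3^{|\alpha_a|}t_1+[\alpha_a],\ 3^{|\beta_a|}t_2+[\beta_a]\bigr),\qquad\phi_0=1-2(t_1-t_2)^2 .
\]
Then $S_{a_1}\cdots S_{a_n}0=([\alpha_{a_n}\cdots\alpha_{a_1}],[\beta_{a_n}\cdots\beta_{a_1}])$, and $\phi_0$ is positive there exactly when the two words agree. For (b), take $S_a(t_1,t_2)=(t_1+1,t_2)$ and $\phi_0=1-4(t_1-\lambda)^2$.
\end{proof}

\subsection{Certificates}

Let $s=2k$ be an absolute constant, to be fixed in Section \ref{SEC:Planar}, and put $T_a=2^{-s}M_a$. Then $T_aP\subset P$. Let $V$ consist of the vertices of $P$ and $0$. For $x\in P$ and $t\in[0,1]$ write
\[
[x,t]=((1-t)x,\ tx,\ t)\in\R^{15}.
\]
Let $J$ be the simplex whose vertices are the points $[v,0]$ followed by the points $[v,1]$, where $v$ runs through the vertices of $P$ in order. Note that $[x,\frac12]$ is the midpoint of $[x,0]$ and $[x,1]$.

The \emph{cells} of a datum are $P$ and disjoint copies $J_{a,j}$ of $J$, for $a\in A$ and $0\le j<s$. Its \emph{marks} are
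\begin{itemize}
\item the frame of each cell;
\item the points $[v,0]_{a,j}$ and $[v,\frac12]_{a,j}$ of $J_{a,j}$, for $v\in V$;
\item the points $x_0$, $e_1/2$, and $T_av$ of $P$, for $a\in A$ and $v\in V$.
\end{itemize}
Marks are listed with repetition, so their number does not depend on the datum. We index matrices by the marks and two more symbols $z,o$, and let $N_0$ be the number of indices. For $N>N_0$ we add indices on which no condition is imposed; in all constructions they are copies of $z$.

\begin{definition}
A distance matrix $D$ is a \emph{certificate} of sign $\varsigma\in\{+1,-1\}$ for a datum if the following hold.
\begin{enumerate}
\item[(C1)] Each cell has an affine map $\Lambda$ to a Hilbert space such that $D(p,q)=|\Lambda p-\Lambda q|^2$ and $D(z,p)=|\Lambda p|^2$ for all marks $p,q$ of that cell.
\item[(C2)] For $a\in A$, $v\in V$, and $0\le j<s-1$, the matrix $D$ vanishes on the pairs
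\[
\bigl(v,\ [v,0]_{a,0}\bigr),\qquad\bigl([v,\tfrac12]_{a,j},\ [v,0]_{a,j+1}\bigr),\qquad\bigl([v,\tfrac12]_{a,s-1},\ T_av\bigr).
\]
\item[(C3)] The function $h(p)=\varsigma\,(D(z,p)+D(z,o)-D(o,p))$ is nonpositive at $x_0$ and at all vertices $[v,1]_{a,j}$. Moreover, $h(0)=0$ and $h(e_1)=2h(e_1/2)>0$.
\end{enumerate}
\end{definition}

The Hilbert space in (C1) can be taken to be $\R^{16}$. By Tarski's theorem, these conditions are semialgebraic in $D$ and the datum, and they are decidable for real algebraic input.

\begin{proposition}\label{PROP:No}
A reaching datum has no certificate of sign $+1$ in $\cA_N^+$ and no certificate of sign $-1$ in $\cA_N^-$.
\end{proposition}

\begin{proof}
Suppose a certificate is realized by points of a space $Y$ with the corresponding curvature. By (C1) and Lemma \ref{LEM:Flat}(c), the marks extend to flat maps $\iota:P\to Y$ and $\iota_{a,j}:J\to Y$. By (C2) and Lemma \ref{LEM:Flat}(b), for every $x\in P$,
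\begin{equation}\label{EQN:Glue}
\iota x=\iota_{a,0}[x,0],\qquad\iota_{a,j}[x,\tfrac12]=\iota_{a,j+1}[x,0],\qquad\iota_{a,s-1}[x,\tfrac12]=\iota T_ax .
\end{equation}
Define $h(y)=\varsigma\,(d(z,y)^2+d(z,o)^2-d(o,y)^2)$ on $Y$. On each cell, Lemma \ref{LEM:Flat}(a) with $\bar y=0$ shows first that the distance to $z$ equals $|\Lambda x|$, and then that $h$ is convex.

Convexity and (C3) give $h(\iota_{a,j}[x,1])\le0$ for all $x\in P$, and therefore $h(\iota_{a,j}[x,\frac12])\le\frac12h(\iota_{a,j}[x,0])$. With \eqref{EQN:Glue}, this yields
\[
h(\iota T_ax)\le2^{-s}h(\iota x),\qquad x\in P .
\]
Since $h(\iota x_0)\le0$, the function $h\circ\iota$ is nonpositive at every point $2^{-s|w|}M_wx_0\in P$. One of these points is $te_1$ with $0<t\le1$. But by (C3) the convex function $h\circ\iota$ is linear on $[0,e_1]$, so $h(\iota(te_1))=t\,h(\iota e_1)>0$. This is a contradiction.
\end{proof}

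\subsection{Infinite point clouds}

Certificates for safe data will come from images with infinitely many atoms accumulating at the origin. For $w=a_1\cdots a_n\in A^*$ put
\[
r_w=100^{-n}\Bigl(1+\sum_{i=1}^na_i100^{-i}\Bigr).
\]
For $w\ne w'$, let $n$ be the smaller length. Let $i=0$ if the lengths differ, and otherwise let $i$ be the first position at which the words differ. Then
\begin{equation}\label{EQN:Sep}
\tfrac12\,100^{-n-i}\le|r_w-r_{w'}|\le10\cdot100^{-n-i}.
\end{equation}
Longer words give smaller numbers, and words of equal length are ordered lexicographically. Set
\[
R=\{r_w:w\in A^*\},\qquad R_a=\{r_{aw}:w\in A^*\},\qquad I=R\cup(-R).
\]
The set $\bar I=I\cup\{0\}$ is compact, the points of $I$ are isolated, and $\sum_{r\in I}r^2<\infty$.

A \emph{cloud} is an element $p\in\ell_2(I;\R^2)$, extended by $p(0)=0$. The second coordinate of $p(r)$ is its \emph{height}. Lipschitz constants refer to $\bar I\subset\R$; every Lipschitz map vanishing at $0$ is a cloud. A \emph{matching} is a set $\sigma\subset I\times I$ on which both projections are injective. Define
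\[
\langle p,q\rangle_\sigma=\sum_{(r,r')\in\sigma}\langle p(r),q(r')\rangle,\qquad
\mathsf d(p,q)^2=|p|^2+|q|^2-2\max_\sigma\langle p,q\rangle_\sigma .
\]
Matchings form a compact subset of $\{0,1\}^{I\times I}$. The bound $|\langle p,q\rangle_\sigma|\le|p||q|$ and approximation by finitely supported clouds show that $\langle p,q\rangle_\sigma$ is jointly continuous in $(p,q,\sigma)$. So the maximum is attained and $\mathsf d$ is continuous. Also $\mathsf d(p,p\circ\tau)=0$ for every permutation $\tau$ of $I$.

\begin{lemma}\label{LEM:Cloud}
\begin{enumerate}
\item[(a)] For any $N$ clouds, the matrix $(\mathsf d(p_i,p_j)^2)$ lies in $\cW_N^2$.
\item[(b)] If $p$ is $C$-bi-Lipschitz and $\Lip(q-p)\le C^{-3}$, then $\mathsf d(p,q)=|p-q|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity, assume that the clouds are supported on a common set of $n$ indices. Append $n$ copies of the origin to each list. Every matching of the $n$ indices extends to an assignment in which each new pair involves an appended point. Thus the optimal assignment costs are exactly $\mathsf d(p_i,p_j)^2$.

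(b) Put $v=q-p$, and extend $p$ and $v$ linearly across the gaps of $\bar I$. This preserves their Lipschitz constants. Let
\[
\Phi(r)=\tfrac12|p(r)|^2+\int_0^r\langle v(t),\dot p(t)\rangle\,dt,\qquad\Psi(r)=\langle p(r),q(r)\rangle-\Phi(r).
\]
For $r,r'\in\bar I$,
\[
\Phi(r)+\Psi(r')-\langle p(r),q(r')\rangle=\tfrac12|p(r)-p(r')|^2+\int_{r'}^r\langle v(t)-v(r'),\dot p(t)\rangle\,dt\ge0,
\]
because the first term is at least $\frac12C^{-2}|r-r'|^2$ and the integral is at most this in absolute value. Taking $r=0$ or $r'=0$ shows that $\Phi,\Psi\ge0$ on $I$. Hence $\langle p,q\rangle_\sigma\le\sum_I(\Phi+\Psi)=\langle p,q\rangle$ for every matching $\sigma$.
\end{proof}

For $a\in A$ define a permutation $\tau_a$ of $\bar I$ by $\tau_a0=0$ and
\[
\tau_ar_w=r_{aw},\qquad\tau_a(-r_{aw})=-r_w,\qquad\tau_a(-r)=r\quad(r\in R\setminus R_a).
\]
Write $r\wedge0=\min(r,0)$ and let $b(r)=(r,r\wedge0)$. We join $b\circ\tau_a$ to $b$ by the path $b_a^t$, $0\le t\le2$, that interpolates linearly between
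\[
b_a^0=b\circ\tau_a,\qquad b_a^1(r)=(\tau_ar,\ r\wedge0),\qquad b_a^2=b .
\]
The atoms indexed by $R$ have height zero along the entire path.

\begin{lemma}\label{LEM:Path}
There is an absolute integer $L$ such that each $\tau_a$ is $L$-bi-Lipschitz, each $b_a^t$ is $3L^2$-bi-Lipschitz, and $\Lip(b_a^t-b_a^{t'})\le2L|t-t'|$.
\end{lemma}

\begin{proof}
The map $\tau_a$ sends the three sets $R$, $-R_a$, $-(R\setminus R_a)$ onto $R_a$, $-R$, $R\setminus R_a$. By \eqref{EQN:Sep}, it is bi-Lipschitz on each of them, and it changes $|r|$ by a bounded factor. In either partition, points in different sets satisfy $|r-r'|\ge(|r|+|r'|)/500$. This gives $L$, and the upper bounds for the path follow.

For $t\le1$, the first coordinate of $b_a^t$ is $\tau_a$, which gives the lower bound. Let $t\ge1$, and let $g$ be the first coordinate of $b_a^t$. Since $\tau_a$ is increasing on $R\cup\{0\}$, we have $|g(r)-g(r')|\ge|r-r'|/L$ there. On $(-R)\cup\{0\}$ the heights differ by $|r-r'|$. Finally, let $r>0>r'$ and $\ell=|b_a^t(r)-b_a^t(r')|$. The heights give $|r'|\le\ell$, and then $r/L\le g(r)\le\ell+L|r'|\le(1+L)\ell$. Hence $r-r'\le3L^2\ell$.
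\end{proof}

\subsection{Certificates from planar images}\label{SEC:Planar}

Put $\eps_0=\frac12(6L^2)^{-3}$. Call the set of clouds $p$ with $\Lip(p-b_a^t)<\eps_0$ a \emph{stable ball}. By Lemmas \ref{LEM:Cloud}(b) and \ref{LEM:Path}, $\mathsf d$ agrees with the $\ell_2$ distance on each stable ball. Fix an integer $k>8L/\eps_0$, and let $s=2k$ and $\delta=1/(9Lk)$.

\begin{proposition}\label{PROP:Yes}
Every safe datum has a certificate of sign $+1$ in $\cW_N^2$.
\end{proposition}

\begin{proof}
For $x\in P$ define $\xi(x)\in\ell_2(I)$ by
\[
\xi(x)(r_w)=\delta\,(M_wx)_1,\qquad\xi(x)=0\ \text{ on }-R .
\]
We have $|\xi(x)(r_w)|\le3\delta\cdot100^{-2|w|}$, while $r_w$ is at distance at least $\frac12100^{-2|w|}$ from the rest of $\bar I$. Thus $\Lip\xi(x)\le12\delta$. Since $M_{aw}=M_wM_a$,
\begin{equation}\label{EQN:Shift}
\xi(x)\circ\tau_a=\xi(M_ax)\quad\text{on }R .
\end{equation}
Define clouds depending affinely on $x$ by
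\[
u(x)=b+(0,\xi(x)),\qquad u_{a,j}(x)=b_a^{j/k}+2^{-j}(0,\xi(M_ax))\quad(0<j<s),
\]
and
\begin{equation}\label{EQN:Ends}
u_{a,0}(x)=u(x)\circ\tau_a,\qquad u_{a,s}(x)=u(T_ax).
\end{equation}
The formula for $0<j<s$ then also holds for $j=s$. Map the cell $P$ by $u$, and map $J_{a,j}$ by the affine map determined by
\begin{equation}\label{EQN:Cell}
[x,0]\mapsto u_{a,j}(x),\qquad[x,1]\mapsto2u_{a,j+1}(x)-u_{a,j}(x).
\end{equation}
Let $z$ be the zero cloud, and let $o$ have one atom at $(0,1)$ and all others at the origin. The resulting matrix $D$ lies in $\cW_N^2$ by Lemma \ref{LEM:Cloud}(a).

Every cloud $p$ in the image of $J_{a,j}$ satisfies $\Lip(p-b_a^{j/k})\le4L/k+36L\delta<\eps_0$. Also $\Lip(u(x)-b)<\eps_0$. So each cell is mapped into a stable ball, which proves (C1). Since $[x,\frac12]$ is sent to $u_{a,j+1}(x)$, condition (C2) follows from \eqref{EQN:Ends}.

For any cloud $p$, the function in (C3) is
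\begin{equation}\label{EQN:Height}
h(p)=2\max_\sigma\langle o,p\rangle_\sigma=2\max_{r\in\bar I}\ (\text{height of }p(r)).
\end{equation}
Safety gives $h(u(x_0))=0$, and $h(u(te_1))=2\delta t$ for $0\le t\le1$. It remains to prove that
\begin{equation}\label{EQN:Outer}
\text{all heights of }2u_{a,j+1}(x)-u_{a,j}(x)\text{ are nonpositive}.
\end{equation}
On $R$ these heights are zero; for $j=0$ this uses \eqref{EQN:Shift}. Let $r<0$ and $\beta=(\tau_ar)\wedge0\in[Lr,0]$. The path contributes $r$ to the height when $j\ge k$, and it contributes
\[
\Bigl(1-\frac{j+2}k\Bigr)\beta+\frac{j+2}k\,r
\]
when $j<k$. In all cases this is at most $2r/k$; for $j=k-1$ we use $k\ge L+1$. The only other contribution occurs for $j=0$. It is $-\xi(x)(\tau_ar)$, whose absolute value is at most $12\delta L|r|\le2|r|/k$. This proves \eqref{EQN:Outer} and (C3).
\end{proof}

\subsection{Transferring certificates to integer matrices}

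We have no formula for the distances between clouds in different cells, and they may be irrational. We correct them by adding another element of the cone $\cW_N^2$.

\begin{proposition}\label{PROP:Rational}
Every safe rational datum has an integer certificate of sign $+1$ in $\cW_N^2$.
\end{proposition}

\begin{proof}
Collect the clouds $u(v)$ and $u_{a,j}(v)$, for vertices $v$ of $P$ and $0<j<s$, into one sequence $\theta^0\in\ell_2$. Its coordinates are rational. Any $\theta\in\ell_2$ can be read in the same way and determines a cloud for each mark, by affine extension in $x$ followed by \eqref{EQN:Ends} and \eqref{EQN:Cell}. Each such cloud is a bounded linear function of $\theta$, given by a rational matrix with finitely many nonzero entries in every row and column. Let $E(\theta)$ be the distance matrix of these clouds, with \emph{both} $z$ and $o$ sent to the zero cloud.

Let $\cO$ be the set of $\theta$ that differ from $\theta^0$ in finitely many coordinates and map each cell into the same stable ball as before. Finitely supported clouds are Lipschitz, so $\cO$ meets every finite-dimensional coordinate slice through one of its points in an open set. For $\theta\in\cO$, the matrix $E(\theta)\in\cW_N^2$ satisfies (C1) and (C2) and has $h=0$. Condition (C1) is preserved under addition, by taking direct sums of models. Hence adding a nonnegative combination of these matrices to a certificate gives a certificate.

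Let $U$ be the linear span of $E(\cO)$, and let $U_0$ be the real span of the rational matrices in $U$. We claim that $U=U_0$.

For a family $\sigma$ of matchings, one for each pair of indices, let $E_\sigma(\theta)$ be the matrix obtained by using these matchings in place of optimal ones. Its entries are bounded quadratic forms in $\theta$, and $E=\min_\sigma E_\sigma$ entrywise. Both $E_\sigma(\theta)$ and its partial derivatives $\partial_iE_\sigma(\theta)$ are jointly continuous in $(\sigma,\theta)$. Each entry of $\partial_iE_\sigma(\theta)$ is a finite rational combination of coordinates of $\theta$.

Fix $\theta\in\cO$ with rational coordinates. The map $E$ is locally Lipschitz.By Rademacher's theorem in the first $n$ coordinates, there is $\theta^{(n)}\in\cO$ within $1/n$ of $\theta$ at which $\partial_1E,\dots,\partial_nE$ exist. These derivatives lie in $U$. Let $\sigma^{(n)}$ be optimal at $\theta^{(n)}$. Since $E\le E_{\sigma^{(n)}}$ with equality at that point,
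\[
\partial_iE_{\sigma^{(n)}}(\theta^{(n)})=\partial_iE(\theta^{(n)})\in U,\qquad i\le n .
\]
Pass to a subsequence along which $\sigma^{(n)}\to\sigma$. Then $E_\sigma(\theta)=E(\theta)$, and every $\partial_iE_\sigma(\theta)$ is a rational element of $U$. Euler's identity gives
\[
2E(\theta)=\sum_i\theta_i\,\partial_iE_\sigma(\theta)\in U_0 .
\]
Points with rational coordinates are dense in $\cO$, so the claim follows.

The convex cone generated by $E(\cO)$ has nonempty interior in $U$, and rational matrices are dense in $U$. So this cone contains a matrix $E'$ for which $E(\theta^0)+E'$ is rational. Let $D$ be the certificate of Proposition \ref{PROP:Yes}. The nonzero entries of $D-E(\theta^0)$ have the form $1-h(p)$, and they are rational by \eqref{EQN:Height}. Thus $D+E'$ is a rational certificate in $\cW_N^2$, and a positive multiple of it is integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Main}]
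Apply Propositions \ref{PROP:No} and \ref{PROP:Yes} to the data of Lemma \ref{LEM:Post}(b). The set of $\lambda\ge1$ for which $\cC$ contains a certificate of sign $+1$ is $\{\frac32,\frac52,\dots\}$. This set is a projection of the intersection of $\R\times\cC$ with a semialgebraic set. If $\cC$ were tame, it would have finitely many connected components.

Suppose next that the integer matrices in $\cC$ can be enumerated. Given an instance of Post's problem, form the datum of Lemma \ref{LEM:Post}(a) and search the enumeration for a certificate of sign $+1$. By Propositions \ref{PROP:No} and \ref{PROP:Rational}, the search ends exactly when the instance is unsolvable. The unsolvable instances would then be recursively enumerable, which is false.
\end{proof}

\begin{corollary}\label{COR:Exact}
For $N\ge N_0$, the set of distance matrices of $N$ points in any one of the following classes is not tame: planar pixel images with the distance $W_2$; the space $\mathbb{W}_2(\R^m)$ for any $m\ge2$; compact flat manifolds; complete Riemannian manifolds of nonnegative sectional curvature; finite-dimensional Alexandrov spaces of nonnegative curvature.
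\end{corollary}

\begin{proof}
The closure of a tame set is tame. In each case the closure lies between $\cW_N^2$ and $\cA_N^+$. For the last three classes, this uses Zolotov's theorem \cite{Zol} that the closure for compact flat manifolds is $\cW_N$.
\end{proof}

\section{Nonpositive Curvature: Construction and Theory}\label{SEC:CAT}

The heights of the clouds above also yield certificates for the other half of Gromov's problem.

\begin{theorem}\label{THM:CAT}
For $N\ge N_0$, the set $\cA_N^-$ is not tame, and the set of its members with real algebraic entries is not recursively enumerable.
\end{theorem}

Proposition \ref{PROP:No} already supplies the obstruction, so only the following is needed.

\begin{lemma}\label{LEM:CAT}
Every safe datum has a certificate of sign $-1$ in $\cA_N^-$. If the datum is rational and its matrices are entrywise nonnegative, the certificate can be chosen with real algebraic entries.
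\end{lemma}

\begin{proof}
\emph{The space.} Take copies $Z_{a,j}$ of $\R\oplus\ell_2(I)$, for $a\in A$ and $0\le j<s$, and call them \emph{pieces}. Each has two \emph{walls}, the convex cones $C^\pm=\{(t,\eta):\pm t\ge|\eta|\}$. Take one further copy $C$ of $C^+$. For $t\ge|\eta|$, identify
\begin{itemize}
\item $(-t,\eta)\in Z_{a,j}$ with $(t,\eta)\in Z_{a,j+1}$, for $0\le j<s-1$;
\item $(t,\eta)\in C$ with $(t,\eta\circ\tau_a)\in Z_{a,0}$ and with $(-t,\eta)\in Z_{a,s-1}$.
\end{itemize}
Let $Y$ be the resulting space. Distance is the infimum of lengths of chains of segments, each segment lying in a piece. All origins become one point $z$, and $d(z,p)=|p|$.

If $p$ and $q$ lie in walls that do not belong to a common piece, then
\begin{equation}\label{EQN:Walls}
d(p,q)=|p|+|q| .
\end{equation}
The upper bound comes from the chain through $z$, and no chain through $z$ is shorter. Since walls are convex, any other chain can be shortened until it meets $z$ or each of its segments joins the two walls of a piece. Vectors in $C^+$ and $C^-$ have nonpositive inner product, so such a segment is at least as long as the norm of either endpoint. There are at least two segments, and the first and last give \eqref{EQN:Walls}.

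Fix $a$. The first $k$ pieces, glued in a row, form a CAT(0) space by Theorem \ref{THM:Known}(iii), and so do the last $k$. The proof of \eqref{EQN:Walls} applies in each of these spaces. It shows that the two end walls form a closed convex subset, isometric to two cones joined at their apexes. Gluing the two halves along this subset gives a CAT(0) space. Gluing these ten spaces along $C$ shows that $Y$ is CAT(0).

\emph{The point $o$.} The map $\pi(t,\eta)=(t,\eta\wedge0)$ is $1$-Lipschitz on each piece, maps each wall into itself, and respects the identifications. It is therefore a $1$-Lipschitz retraction of $Y$ onto a closed subset $K$, which is convex because geodesics are unique. Glue $K\times[0,1]$ to $Y$ along $K\times\{0\}$, and let $o=(z,1)$. The result is CAT(0). For $p=(t,\eta)\in Y$ and $\eta_+=\max(\eta,0)$, we claim that
\begin{equation}\label{EQN:CATo}
d(o,p)^2=|\pi p|^2+(1+|\eta_+|)^2=|p|^2+1+2|\eta_+| .
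\end{equation}
Send $p\in Y$ to $(|\pi p|,|\eta_+|)$ and $(q,\lambda)\in K\times[0,1]$ to $(|q|,-\lambda)$. This map to $\R^2$ is $1$-Lipschitz on each piece and on $K\times[0,1]$, which gives the lower bound. The bound is attained by the chain from $p$ to $o$ through $\pi p/(1+|\eta_+|)$.

\emph{The marks.} Let $\eta(x)$ and $\eta_{a,j}(x)$ be the height sequences of $u(x)$ and $u_{a,j}(x)$, and let $\rho$ be a large integer. Map $x\in P$ to $(\rho,\eta(x))\in C$, and map $J_{a,j}$ affinely to $Z_{a,j}$ by
\[
[x,0]\mapsto(\rho,\ \eta_{a,j}(x)),\qquad[x,1]\mapsto(-3\rho,\ 2\eta_{a,j+1}(x)-\eta_{a,j}(x)).
\]
Each piece is isometrically embedded, so (C1) holds. The point $[x,\frac12]$ goes to $(-\rho,\eta_{a,j+1}(x))$, so (C2) holds. By \eqref{EQN:CATo}, $h=2|\eta_+|$. Since $\eta(x)_+=\xi(x)_+$, condition (C3) follows from safety, linearity of $\xi$, the value $\xi(e_1)(1)=\delta$, and \eqref{EQN:Outer}.

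\emph{Algebraic entries.} The first coordinate of a mark is $\pm\rho$, $-3\rho$, or $(8-3i)\rho/(8+i)$ with $1\le i\le8$. None of these vanishes, so for large $\rho$ all marks lie in walls. By \eqref{EQN:Walls} and \eqref{EQN:CATo}, it suffices to show that inner products of marks in a common piece are rational, and that $|\eta_+|^2$ is rational at every mark.

Call $f:I\to\mathbb{Q}$ \emph{recognizable} if each of $w\mapsto f(r_w)$ and $w\mapsto f(-r_w)$ has the form $\alpha^TB_w\beta$, for some rational vectors $\alpha,\beta$ and rational square matrices $B_a$. Series of this form are closed under rational linear combinations, pointwise products, and adding or removing an initial letter \cite{BR}. Thus recognizability is preserved by composition with $\tau_a^{\pm1}$. The functions $r\wedge0$ and $\xi(x)$, for rational $x$, are recognizable. Hence so are the height sequences of the marks, in any piece that contains them. The sum of a summable recognizable function is rational, since its sums over words of length $n$ have a generating function in $\mathbb{Q}(t)$. This handles the inner products.

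A frame point of $J_{a,j}$ outside the face $t=0$ is a convex combination of $[0,0]$ and points $[v,1]$, so $\eta_+=0$ there. The same holds at $x_0$. At every other mark, $|\eta_+|$ is a rational multiple of $|\xi(x)_+|$ for a rational $x$ whose coordinates are all nonnegative or all nonpositive. Because the $M_a$ are nonnegative, $\xi(x)_+$ is then $\xi(x)$ or $0$, and its squared norm is rational.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:CAT}]
Repeat the proof of Theorem \ref{THM:Main} with certificates of sign $-1$, using Lemma \ref{LEM:CAT} in place of Propositions \ref{PROP:Yes} and \ref{PROP:Rational}.
\end{proof}

\section{Computational Aspects}\label{SEC:Comp}

Although no finite test describes $\cW_N$, an infinite sequence of Euclidean tests does.

\subsection{A complete sequence of semidefinite tests}

Let $N\ge3$, and let $F$ be the free group on symbols $g_{ij}$, $2\le i<j\le N$. Set $g_{1j}=1$, and let $F_\ell$ be the set of elements of length at most $\ell$. The element $g_{ij}$ represents the optimal relabeling of atoms between images $i$ and $j$.

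\begin{definition}
A symmetric nonnegative matrix $D$ with zero diagonal \emph{passes test $\ell\ge1$} if there are numbers $\psi_{ij}(g)$, for $1\le i,j\le N$ and $g\in F_{2\ell}$, such that
\begin{enumerate}
\item[(T1)] the matrix with entries $\psi_{ij}(g^{-1}g')$, indexed by $(g,i),(g',j)\in F_\ell\times\{1,\dots,N\}$, is a Euclidean distance matrix;
\item[(T2)] $\psi_{ij}(g)\ge D_{ij}$ always, and $\psi_{ij}(g_{ij})=D_{ij}$ for $i<j$.
\end{enumerate}
\end{definition}

By the Young--Householder theorem, each test is a semidefinite feasibility problem.

\begin{theorem}\label{THM:Hierarchy}
A matrix lies in $\cW_N$ if and only if it passes every test.
\end{theorem}

\begin{proof}
The triangle inequality along the letters of $g$ gives
\[
\psi_{ij}(g)\le(3|g|+2)^2\max D .
\]
So the matrices passing test $\ell$ form a closed set, and these sets decrease with $\ell$.

For necessity, it therefore suffices to consider assignment costs among lists $x_1,\dots,x_N\in(\R^m)^n$. Order each list so that the identity is an optimal assignment to $x_1$. Let $g_{ij}$ act by a permutation with $|x_i-g_{ij}x_j|^2=D_{ij}$. Then $\psi_{ij}(g)=|x_i-gx_j|^2$ satisfies (T1) and (T2).

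Conversely, suppose $D$ passes every test. A diagonal argument gives functions $\psi_{ij}$ on all of $F$ satisfying (T1) and (T2) for every $\ell$. Fix $\eps>0$ and $\ell\ge1$ with $\eps\ell\ge\max D$. We first find an orthogonal action of $F$ on a finite-dimensional space, factoring through a finite quotient $Q$, and vectors $x_1,\dots,x_N$ such that
\begin{equation}\label{EQN:Approx}
\bigl|\,|x_i-gx_j|^2-\psi_{ij}(g)\bigr|<\eps,\qquad g\in F_\ell .
\end{equation}

By Schoenberg's theorem \cite{Sch}, for $t>0$ the kernel $(2t)^{-1}\exp(-t\psi_{ij}(g^{-1}g'))$ is positive semidefinite. It is the covariance of a centered Gaussian process on $F\times\{1,\dots,N\}$ whose law is invariant under left translations. The mean squared increments are $(1-e^{-t\psi_{ij}(g)})/t$. For small $t$ this gives \eqref{EQN:Approx} in $L_2$ of a standard nonatomic probability space, on which $F$ acts preserving the measure. Identify that space with $[0,1]$. Permutations of dyadic intervals are dense in its automorphism group, for the strong operator topology on $L_2$ \cite{Hal}. Since $F$ is free, we may replace each generator by such a permutation, and each $x_i$ by a dyadic step function, while keeping the finitely many strict inequalities \eqref{EQN:Approx}. This gives the required action.

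Long words may still bring two orbits too close together, so we add coordinates that separate them. Let $\mathcal E$ be the edge set of the Cayley multigraph of $Q$. For $g\in F$ let $\bar g$ be its image in $Q$. Let $c(g)\in\{0,1\}^{\mathcal E}$ indicate the edges traversed an odd number of times by the path from $1$ spelled by $g$. Then
\[
c(gg')=c(g)+\bar g\,c(g')\pmod 2 .
\]
Thus the pairs $(c(g),\bar g)$ form a finite quotient $\widehat Q$ of $F$. Regard $c(g)$ as a real vector, and let $\mu_i$ be the law of
\[
y_i(g)=\bigl(gx_i,\ \sqrt\eps\,c(g)\bigr)
\]
for uniform $g\in\widehat Q$. We have
\[
|y_i(g')-y_j(g'g)|^2=|x_i-gx_j|^2+\eps|c(g)|^2 .
\]
Taking $g=g_{ij}$ and $g'$ uniform gives a coupling of cost at most $D_{ij}+2\eps$.

For the lower bound, consider any $g$. If $|c(g)|^2\ge\ell$, the right side is at least $D_{ij}$. Suppose $|c(g)|^2<\ell$. If $\bar g\ne1$, then $1$ and $\bar g$ are the only vertices of odd degree in the edge set $c(g)$, so they are joined by a path with fewer than $\ell$ edges. Thus, whether or not $\bar g=1$, the element $g$ acts as some element of $F_\ell$ does. By \eqref{EQN:Approx} and (T2), the right side is at least $D_{ij}-\eps$. Hence $|W_2(\mu_i,\mu_j)^2-D_{ij}|\le2\eps$ for all $i,j$, and $D\in\cW_N$.
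\end{proof}

Each test defines a semialgebraic set. By Theorem \ref{THM:Main}, no finite number of tests suffices when $N\ge N_0$.

\subsection{Approximating the least distortion}

For a distance matrix $D$ with positive off-diagonal entries, let
\[
c_W(D)=\inf\{\alpha\ge1:\ D\le D'\le\alpha^2D\text{ entrywise for some }D'\in\cW_N\}.
\]
This is the infimum of the distortions of embeddings of the underlying metric space into Wasserstein spaces over Euclidean spaces.

\begin{corollary}
For rational $D$, the number $c_W(D)$ can be computed to any prescribed accuracy, but it is undecidable whether $c_W(D)=1$.
\end{corollary}

\begin{proof}
Enumerating families of lists of rational points gives upper bounds with infimum $c_W(D)$. Replacing $\cW_N$ by the set of matrices passing test $\ell$ gives a lower bound, computable by Tarski's theorem. These lower bounds increase to $c_W(D)$ by compactness and Theorem \ref{THM:Hierarchy}. Run both procedures until the bounds are close enough.

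The last assertion is Theorem \ref{THM:Main} for $\cC=\cW_N$. Indeed, one can first check that a given matrix consists of the squared distances of a pseudometric, and then identify points at distance zero.
\end{proof}

\section{Conclusion and Future Outlook}

The Young--Householder theorem describes the input of Wassmap completely for signals on the line. For planar images it has no finite counterpart, and neither do the five-point theorems of Alexandrov geometry for large configurations. With unrestricted ambient dimension, a convergent sequence of semidefinite tests takes its place.

Several questions are left open. Our constant $N_0$ is very large, and the first $N$ for which $\cA_N^\pm$ is not semialgebraic could be as small as $6$. For Wasserstein space, undecidability was proved for realization with arbitrarily small error. For exact realization by measures we proved only that the set is not tame. We have no convergence rate for the tests and no version of them in fixed dimension. Finally, our obstruction relies on exact equalities between distances, so it does not address the bi-Lipschitz form of Gromov's problem raised in \cite{ANN}.

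\begin{thebibliography}{99}\small
\bibitem{AKP1} S. Alexander, V. Kapovitch, and A. Petrunin, \emph{Alexandrov meets Kirszbraun}, in Proceedings of the G\"okova Geometry-Topology Conference 2010, International Press, 2011.
\bibitem{AKP2} S. Alexander, V. Kapovitch, and A. Petrunin, \emph{Alexandrov Geometry: Foundations}, Grad. Stud. Math. 236, AMS, 2024.
\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, Birkh\"auser, 2005.
\bibitem{ANN} A. Andoni, A. Naor, and O. Neiman, \emph{Snowflake universality of Wasserstein spaces}, Ann. Sci. \'Ec. Norm. Sup\'er. 51 (2018).
\bibitem{AGSp} G. Arzhantseva, E. Guentner, and J. \v{S}pakula, \emph{Coarse non-amenability and coarse embeddings}, Geom. Funct. Anal. 22 (2012).
\bibitem{BR} J. Berstel and C. Reutenauer, \emph{Noncommutative Rational Series with Applications}, Cambridge University Press, 2011.
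\bibitem{BC} V. Blondel and V. Canterini, \emph{Undecidable problems for probabilistic automata of fixed dimension}, Theory Comput. Syst. 36 (2003).
\bibitem{BH} M. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.
\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. 84 (1996).
\bibitem{FMS} H. Fu, C. Miller, and W. Slofstra, \emph{The membership problem for constant-sized quantum correlations is undecidable}, arXiv:2101.11087.
\bibitem{Gro1} M. Gromov, \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}, Birkh\"auser, 1999.
\bibitem{Gro2} M. Gromov, \emph{CAT($\kappa$)-spaces: construction and concentration}, Zap. Nauchn. Sem. POMI 280 (2001).
\bibitem{Hal} P. Halmos, \emph{Lectures on Ergodic Theory}, Mathematical Society of Japan, 1956.
\bibitem{HHK} K. Hamm, N. Henscheid, and S. Kang, \emph{Wassmap: Wasserstein isometric mapping for image manifold learning}, SIAM J. Math. Data Sci. 5 (2023); arXiv:2204.06645.
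\bibitem{KY} L. K\"uhne and G. Yashfe, \emph{On entropic and almost multilinear representability of matroids}, arXiv:2206.03465.
\bibitem{LS} U. Lang and V. Schroeder, \emph{Kirszbraun's theorem and metric spaces of bounded curvature}, Geom. Funct. Anal. 7 (1997).
\bibitem{LP} N. Lebedeva and A. Petrunin, \emph{Five-point Toponogov theorem}, Int. Math. Res. Not. (2024).
\bibitem{LPZ} N. Lebedeva, A. Petrunin, and V. Zolotov, \emph{Bipolar comparison}, Geom. Funct. Anal. 29 (2019).
\bibitem{LM} C. Letrouit and Q. M\'erigot, \emph{Embedding large subsets of Wasserstein spaces into Banach spaces}, arXiv:2610.12029.
\bibitem{LuS} A. Lubotzky and Y. Shalom, \emph{Finite representations in the unitary dual and Ramanujan groups}, Contemp. Math. 347 (2004).
\bibitem{Mon} D. Monniaux, \emph{On the decidability of the existence of polyhedral invariants in transition systems}, Acta Inform. 56 (2019).
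\bibitem{NPA} M. Navascu\'es, S. Pironio, and A. Ac\'in, \emph{A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations}, New J. Phys. 10 (2008).
\bibitem{Nea} T. Neary, \emph{Undecidability in binary tag systems and the Post correspondence problem for five pairs of words}, in Proceedings of STACS 2015.
\bibitem{Pat} M. Paterson, \emph{Unsolvability in $3\times3$ matrices}, Stud. Appl. Math. 49 (1970).
\bibitem{Sch} I. J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc. 44 (1938).
\bibitem{Stu} K.-T. Sturm, \emph{Metric spaces of lower bounded curvature}, Exposition. Math. 17 (1999).
\bibitem{Toy} T. Toyoda, \emph{An intrinsic characterization of five points in a CAT(0) space}, Anal. Geom. Metr. Spaces 8 (2020).
\bibitem{Yok} T. Yokota, \emph{A rigidity theorem in Alexandrov spaces with lower curvature bound}, Math. Ann. 353 (2012).
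\bibitem{YH} G. Young and A. S. Householder, \emph{Discussion of a set of points in terms of their mutual distances}, Psychometrika 3 (1938).
\bibitem{Zol} V. Zolotov, \emph{Finite flat spaces}, Mathematika 65 (2019).
\end{thebibliography}

\end{document}
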